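# Global and Barrier-Free Convergence of Gaussian Mixture Kalman Inversion for Nonlinear Multimodal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture Kalman inversion (GMKI) is a derivative-free discretization of the Fisher–Rao gradient flow. The flow converges at a rate independent of energy barriers. We prove that the discrete-time algorithm inherits this independence on nonlinear inverse problems with finitely many nondegenerate solutions. No interaction between components is neglected. We show that:

(i) at small noise, for any step size, number of components and initial mixture, a mode that once receives non-negligible mass is resolved in a number of iterations independent of the noise, and is never lost;

(ii) at small noise, after a short warm-up, one component within a fixed distance of each solution gives the geometric rate of the exact Fisher–Rao iteration;

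(iii) for each accuracy, one explicit finite mixture attains that rate at all noise levels, whether the modes overlap or not.

The long-time analysis rests on a Lyapunov function: near each mode, GMKI is asymptotically an EM-type iteration for a Rényi divergence to a tempered posterior. We also show that, at fixed noise, the equilibria of continuous-time GMKI can have a bias that no number of components removes.

*Keywords*: Bayesian Inverse Problems, Multimodal, Derivative-Free Methods, Kalman Methodology, Fisher–Rao Gradient Flow, Gaussian Mixtures.

## 1 Introduction

This paper proves convergence theorems for GMKI, the posterior approximation method of Chen, Huang, Huang, Reich and Stuart [1]. Subsections 1.1 and 1.2 set out the problem, subsections 1.3 and 1.4 describe the ideas and results, and subsection 1.5 discusses earlier work.

### 1.1 Context

Consider recovering $\theta\in\mathbb R^d$ from a noisy observation $y$ of $\mathcal G(\theta)$. Choose coordinates in which the prior is $\mathcal N(0,I)$ and the noise is $\mathcal N(0,\gamma^2I)$, with $0<\gamma\le1$. Write $g=\mathcal G-y$ and

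$$\Phi=\frac{|g|^2}{2\gamma^2},\qquad \Phi_R=\Phi+\frac{|\theta|^2}2,\qquad \pi=e^{-\Phi_R},\qquad Z=\int\pi .$$

The posterior is $\rho_{\rm post}=\pi/Z$. With step size $h\in(0,1)$ and $\lambda=1-h$, the Fisher–Rao iteration is

$$\rho_{n+1}\propto\rho_n^{\lambda}\,\pi^{h}.\tag{1}$$

It contracts $\log(\rho_n/\pi)$, modulo constants, by the factor $\lambda$ for every target. GMKI approximates (1) within $K$-component Gaussian mixtures, using only evaluations of $\mathcal G$.

### 1.2 Guiding Motivations

When the noiseless problem has several solutions, the posterior modes are separated by barriers of order $\gamma^{-2}$. The reason to use (1) is that it does not see these barriers, and the experiments in [1] suggest the same of GMKI.

This does not follow from (1). Importance sampling from the prior also represents (1), and its required sample size diverges as $\gamma\to0$ [2]. GMKI has further difficulties of its own. Its Kalman step is inexact for nonlinear maps, and a light component can be thrown far away by the tail of a heavy one.

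The analysis in [1] is in continuous time. It proves monotonicity of the Kullback–Leibler divergence for linear problems, and treats several modes formally by dropping the interactions. Convergence for general targets is left open there.

### 1.3 Key Ingredients

The first ingredient is to observe GMKI between its two half-steps. For a linear problem, the intermediate mixtures follow a monotone iteration for a Rényi divergence to $\pi^\lambda$, and this iteration has no spurious fixed points. A compactness argument transfers the resulting Lyapunov function to each mode of a nonlinear problem.

The second is a truncated logarithmic distance between unnormalized densities. Multiplication by a likelihood does not increase it, however sharp the likelihood is. Early errors are therefore not amplified as the posterior concentrates.

### 1.4 Contributions

1. We describe the small-noise dynamics of GMKI for all time, from an arbitrary initial mixture and with an arbitrary fixed step (Theorem 1).
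2. We prove the rate $\lambda^n$ with a number of components independent of both the noise and the accuracy, when the noise is small (Theorem 2).
3. We prove the rate $\lambda^n$ uniformly over all $\gamma\in(0,1]$, from an initial mixture that uses no knowledge of the modes (Theorem 3).
4. We show that, at fixed noise, adding components need not make the equilibria accurate (Proposition 1).

### 1.5 Literature Review

#### 1.5.1 Kalman Methodology

Accuracy theorems for nonlinear Kalman methods typically concern bijective forward maps [3] or near-Gaussian laws [4]. Using narrow components to make linearization accurate goes back to the Gaussian sum filter [5]. Yang and Wu [6] analyze a different derivative-free method for multimodal problems.

#### 1.5.2 Variational Inference

Mixture flows related to GMKI are studied in [7, 8, 9]. The result closest to ours is in [9]. It gives discrete-time convergence of a related scheme when components are matched one-to-one with the modes of a Gaussian mixture target and the interactions are dropped.

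The monotonicity inequality in Lemma 5 is due to Daudel, Douc and Roueff [10]. We add its identification with GMKI, the case of equality, and its use for nonlinear problems.

#### 1.5.3 SMC, MCMC and Laplace Approximation

For low-temperature multi-well targets, the bounds in [11] for annealed SMC and in [12] for tempering are polynomial in the inverse temperature. Mixtures of Laplace approximations are accurate at small noise once the modes have been located [13]. Our question is whether the GMKI dynamics produces and retains an accurate mixture. Theorem 3 also covers noise levels at which Laplace mixtures are inaccurate.

### 1.6 Organization

Section 2 specifies the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Gaussian Mixture Kalman Inversion

### 2.1 Assumptions and Notation

Fix $M\ge1$. We assume the following.

**(H1)** $\mathcal G\in C^2$, $\|D\mathcal G(0)\|\le M$ and $\sup\|D^2\mathcal G\|\le M$. The data are $y=\mathcal G(\theta^\dagger)+\gamma\zeta$ with $|\theta^\dagger|,|\zeta|\le M$.

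**(H2)** The set $\Theta=\{\theta:\mathcal G(\theta)=\mathcal G(\theta^\dagger)\}$ consists of finitely many points $\theta_1,\dots,\theta_P$ of norm at most $M$, and
$$|\mathcal G(\theta)-\mathcal G(\theta^\dagger)|\ge M^{-1}\min\{\operatorname{dist}(\theta,\Theta),1\}.$$

The misfit may have any number of other local minima. The one-dimensional and four-modal examples of [1] satisfy both assumptions.

By (H2), $|D\mathcal G(\theta_j)v|\ge|v|/M$. Taylor's formula then shows that distinct solutions are at least $2/M^2$ apart. Thus the open balls $U_j$ of radius $M^{-2}$ about the $\theta_j$ are disjoint.

Constants $C,c>0$ depend only on $d$ and $M$ unless stated otherwise. ${\rm TV}(f,f')$ is the total variation distance between the normalizations of $f$ and $f'$. It is at most $\|f-f'\|_1/\int f'$.

A *Gaussian* is a function $q=b\,e^{-|\xi|^2/2}$ with $\xi=\xi_q=S^{-1}(\theta-m)$. We call $b$ its *height* and $\int q$ its *weight*. Its covariance is $\Sigma=SS^T$, and we take the columns $S_i$ to be orthogonal. A mixture is a sum $\rho=\sum_{k=1}^Kq_k$.

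### 2.2 The Exploration Step

Let $\mathsf Mf$ be the Gaussian with the same mass, mean and covariance as $f$. The first half-step is

$$\hat q_k=\mathsf M(q_k\rho^{-h}).\tag{2}$$

It needs no evaluation of $\mathcal G$, and we take its integrals to be exact. Note that $q_k\rho^{-h}\le q_k^\lambda$.

### 2.3 The Exploitation Step

The second half-step is $q_k^+=\mathsf A_h\hat q_k$, where $\mathsf A_hq$ approximates $q\pi^h$. The Kalman update replaces $g$ by $\bar g+B\xi$ plus an independent Gaussian error of covariance $\Omega$. With $\tau=h/\gamma^2$, the new mean $m^+$ and covariance $\Sigma^+$ are therefore those of

$$q^{\rm lin}=q\,e^{-h|\theta|^2/2-|u|^2/2},\qquad u=(\tau^{-1}I+\Omega)^{-1/2}(\bar g+B\xi).\tag{3}$$

In particular $\Sigma^+\preceq\Sigma$ and $\Sigma^+\preceq I/h$. We consider two versions.

**Exact version.** With expectations under $q/\int q$, take $\bar g=\mathbb Eg$, $B=\mathbb E[g\xi^T]$ and $\Omega=\operatorname{Cov}(g)-BB^T$. The new weight is $\int q\pi^h$. This is GMKI as defined in [1, Section 4].

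**Unscented version.** Put $\alpha=\min(2,\sqrt d)$ and $g_i^\pm=g(m\pm\alpha S_i)$. Take
$$\bar g=g(m),\qquad B_i=\frac{g_i^+-g_i^-}{2\alpha},\qquad \Omega=\sum_iT_iT_i^T,\qquad T_i=\frac{g_i^++g_i^--2g(m)}{2\alpha}.$$
These give the mean and covariance updates of [1, Algorithm 1].

That algorithm evaluates the weight integral at the old mean. We use a different quadrature, which is exact for linear $\mathcal G$. Let $e_1$ be a leading unit eigenvector of $\Sigma^+$. Set $t_0=m^+$ and $t_1=m^++\min(\|\Sigma^+\|^{1/2},\tau^{-1/4})e_1$, and define

$$\mathsf A_hq=q^{\rm lin}\cdot\min_{i=0,1}\frac{(q\pi^h)(t_i)}{q^{\rm lin}(t_i)}.\tag{4}$$

This is a two-point variant of the identity used by Chib [14]. It does not increase the height. One step costs $K(2d+3)$ evaluations of $\mathcal G$.

In both versions $\mathsf A_h(tq)=t\mathsf A_hq$ and $\int\mathsf A_hq\le\int q$. Multiplying all components by $t$ multiplies the output of a full step by $t^\lambda$. We therefore omit normalization, and a bound on the initial heights is only a convention.

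### 2.4 Time-Stepping

Theorem 1 uses a constant step. Theorems 2 and 3 have a small parameter $\sigma$, the initial width of the components, and begin with a warm-up if $\gamma<\sigma$. Let $J\ge1$ be the least integer with $\gamma^{-(2/3)^{J-1}}\le\sigma^{-2}$, and set

$$\tau_i=\gamma^{-(2/3)^{J-1-i}}\quad(0\le i\le J),\qquad h_i=\gamma^2\tau_i.$$

The warm-up consists of GMKI steps of sizes $h_1,\dots,h_J$. Its length satisfies $J\le2+3\log\log(1/\gamma)$.

We write $\rho_{\rm init}$ for the initial mixture, $\rho_0$ for the mixture after any warm-up, and $\rho_n$ for the mixture after $n$ further steps of size $h$.

## 3 Theoretical Analysis

### 3.1 Global Dynamics

**Theorem 1.** *Consider either the unscented version, or the exact version with $\sup\|D\mathcal G\|\le M$. Let $K\ge1$, $h\in(0,1)$ and $\delta>0$. There are $N$ and $\gamma_0>0$, depending only on $d,M,K,h,\delta$, such that the following holds for every $\gamma\le\gamma_0$ and every $K$-component mixture $\rho_0$ with heights at most $e$.*

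*(a) For all $n\ge2$, the mass of $\rho_n$ outside $\bigcup_jU_j$ is at most $\delta Z$.*

*(b) If $\int_{U_j}\rho_{n_0}\ge\delta Z$ for some $n_0\ge2$, then*
$$\int_{U_j}|\rho_n-\pi|\le\delta Z\qquad\text{for all }n\ge n_0+N.$$

The proof is in Appendix B.

**Remark 1.** Let $\mathcal S_n$ be the set of modes that have met the condition in (b) by step $n$. For all $n\ge2$, with at most $PN$ exceptions,
$$\Big\|\rho_n-\pi\sum_{j\in\mathcal S_n}\mathbf 1_{U_j}\Big\|_1\le(P+1)\delta Z.$$
So at small noise the only persistent failure of GMKI is never to reach a mode. It cannot settle on wrong weights or shapes, or abandon a mode. Some condition on reaching the modes is necessary, since $K$ may be smaller than $P$. ◊

### 3.2 The Fisher–Rao Rate With Few Components

**Theorem 2.** *There is $\sigma_0(d,M)>0$ with the following property. Let $\sigma\le\sigma_0$, $\gamma<\sigma^2$ and $h\in[1/2,1)$. Let the initial components have heights at most $1$ and covariances between $\gamma I$ and $\sigma^2I$. Put*
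$$\Lambda=1+\max_j|\log\rho_{\rm init}(\theta_j)|,$$
*and suppose $\Lambda+\log K\le\frac12\sigma^{-1/100}$. Then the unscented version with warm-up satisfies*
$${\rm TV}(\rho_n,\rho_{\rm post})\le C\Lambda\lambda^n\qquad\text{for all }n\ge1\text{ with }\lambda^n\ge\gamma^c.$$
*Moreover, for every $\delta>0$ and $\gamma\le\gamma_0(d,M,K,h,\Lambda,\delta)$,*
$${\rm TV}(\rho_n,\rho_{\rm post})\le C\Lambda\lambda^n+\delta\qquad\text{for all }n\ge1.$$

The proof is in Appendix C.

**Remark 2.** Take heights $1$ and covariances $\sigma^2I$, and suppose each solution is within $\sigma$ of some initial mean. Then $\Lambda\le2+\log K$, wherever the other means are. Thus $K=P$ suffices if the solutions are roughly known. If they are not, a $\sigma$-net of the ball of radius $M$ suffices. In both cases $\sigma$ is a constant, although the posterior has width of order $\gamma$. ◊

### 3.3 Uniformity Over All Noise Levels

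Let $z_k$ range over the points of $\sigma^2\mathbb Z^d$ of norm at most $1/\sigma$. Split the prior into $K\le C\sigma^{-3d}$ components:

$$q_k^{\rm init}=\psi_k\,e^{-|\theta|^2/2},\qquad\psi_k=\sigma^{2d}\,\mathcal N(\theta;z_k,\sigma^2I).\tag{5}$$

**Theorem 3.** *Run the unscented version from (5), with the time-stepping of subsection 2.4 and $h\in[1/2,1)$. For every $\gamma\in(0,1]$ and every $n\ge1$ with $\lambda^{n^2}\ge\sigma^c$,*
$${\rm TV}(\rho_n,\rho_{\rm post})\le C\lambda^n.$$
*If $\gamma\ge\sigma$, assumption (H2) may be dropped, at the cost of a factor $\log(e/\gamma)$ on the right.*

The proof is in Appendix D.

**Remark 3.** With $h=1/2$, accuracy $\delta$ takes $O(\log(1/\delta))$ steps after the warm-up, with $\log K=O(\log^2(1/\delta))$. With one step of size $1-c\delta$, $K$ is polynomial in $1/\delta$. In neither case does $K$ depend on $\gamma$. ◊

### 3.4 An Obstruction at Fixed Noise

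Theorem 3 has a finite horizon. In continuous time there is a real obstruction to long-run accuracy at fixed noise.

**Proposition 1.** *Fix $\gamma$. Assume (H1), that $D\mathcal G$ is bounded, and that $\mathbb E_{\rho_{\rm post}}[g\cdot\Delta g]>0$. Then there is $\delta>0$ such that, for every $K$, every stationary mixture $\rho$ of continuous-time GMKI [1, Section 5.2] has ${\rm TV}(\rho,\rho_{\rm post})\ge\delta$.*

The hypotheses hold for every $\gamma$ when $d=1$, $\mathcal G(\theta)=2\theta-\tanh\theta$ and $y=0$. The proof is in Appendix E.

## 4 Conclusion

The barrier-independence of the Fisher–Rao flow survives time discretization, restriction to finitely many Gaussians, and the derivative-free Kalman update. At small noise, the exploration step also corrects earlier errors and keeps the approximation accurate for all time.

The results have limits. The constants depend on the dimension, and the initializations that use no knowledge of the modes have size exponential in $d$. The numbers $N$ and $\gamma_0$ come from compactness and are not explicit. Theorems 2 and 3 use the quadrature (4) and the warm-up. Monte Carlo error in (2) is not treated, and we claim no uniformity in $\gamma$ when the solutions form a manifold.

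## Appendix A. Basic Estimates

Near $\theta_j$ we use $x=(\theta-\theta_j)/\gamma$ and the quadratic
$$\Phi_j(x)=\tfrac12|\theta_j|^2+\tfrac12|D\mathcal G(\theta_j)x-\zeta|^2\ge c|x|^2-C.$$
Taylor's formula and (H2) give

$$|\Phi_R-\Phi_j|\le C\gamma(1+|x|^3)\ \text{ on }U_j,\qquad \Phi\ge c\gamma^{-2}\min\{\operatorname{dist}(\theta,\Theta),1\}^2-C.\tag{A.1}$$

Integrating in $\theta$,

$$c\gamma^d\le Z\le\int\pi^{1/4}\le C\gamma^d,\qquad\Big\|\pi-\sum_je^{-\Phi_j}\Big\|_1\le C\gamma Z.\tag{A.2}$$

For positive functions define
$$d_L(f,f')=\sup_\theta\big|\log(f\vee e^{-L})-\log(f'\vee e^{-L})\big|.$$
This pseudometric is nondecreasing in $L$. The following properties follow from the definition.

- **(D1)** $d_L(f\phi,f'\phi)\le d_L(f,f')$ if $0<\phi\le1$, and $d_{\lambda L}(f^\lambda,f'^\lambda)=\lambda d_L(f,f')$.
- **(D2)** If $d_L(f,f')\le\eta\le1$, then $|\log(f/f')|\le\eta$ wherever $f\vee f'>e^{1-L}$. Hence $|f-f'|\le2\eta f'+e^{1-L}$.
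- **(D3)** Let $G$ be a Gaussian of height at most $e^L$, with $L\ge1$. If $|\log(f/G)|\le\eta(1+|\xi_G|^2)$ and $\eta\le1/4$, then $d_L(f,G)\le CL\eta$.

**Lemma 1 (Moment matching).** *(a) The height of $\mathsf Mf$ is at most $e^{d/2}\sup f$. In particular $\hat b_k\le e^{d/2}b_k^{1-h}$ in (2).*

*(b) If $G$ is a Gaussian and $\int(1+|\xi_G|^2)|f-G|\le\eta\int G$ with $\eta\le c$, then*
$$|\log(\mathsf Mf/G)|\le C\eta(1+|\xi_G|^2).$$
*In the variable $\xi_G$, the mean and covariance of $\mathsf Mf$ are within $C\eta$ of $0$ and $I$.*

*Proof.* For (a), normalize $f$. Its entropy is at least $-\log\sup f$. It is at most the entropy of $\mathsf Mf$, which equals $d/2-\log\sup\mathsf Mf$. In (b), the hypothesis controls the moments of order at most two, and the coefficients of $\log\mathsf Mf$ depend smoothly on them. ∎

**Lemma 2 (Short exploration steps).** *Let $L\ge d$, $\rho\le e^L$ and $hL\le c$. Then $d_L(\hat q_k,q_k)\le ChL^2$ for every $k$. If $b_k\ge e^{-2L}$, the conclusion of Lemma 1(b) holds for $\hat q_k$ with $G=q_k$ and $\eta=ChL$.*

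*Proof.* If $b_k\ge e^{-2L}$, then $|\log\rho|\le2L+|\xi|^2/2$, because $\rho\ge q_k$. Apply Lemma 1(b) and (D3). Otherwise both heights are at most $e^{-L}$, by Lemma 1(a). ∎

**Lemma 3 (Kalman consistency).** *Let $q$ have height at most $e^L$, with $L\ge1$. Put $\varepsilon=\sqrt\tau\|\Sigma\|$ and suppose $L^2\varepsilon\le c$. In both versions, $d_L(q^{\rm lin},q\pi^h)\le CL^2\varepsilon$. In the unscented version, also $d_L(\mathsf A_hq,q\pi^h)\le CL^2\varepsilon$.*

*Proof.* Put $v=\sqrt\tau g$ and $u_0=\sqrt\tau(\bar g+B\xi)$. Consider a point where $q^{\rm lin}\vee q\pi^h\ge e^{-L-1}$. There $|\xi|^2\le CL$ and $\min(|u|,|v|)\le C\sqrt L$. In both versions, Taylor's formula gives
$$|\bar g-g(m)|+\|B-Dg(m)S\|+\|\Omega\|^{1/2}\le C\|\Sigma\|.$$
Hence $|v-u_0|\le CL\varepsilon$ and $|u|\le|u_0|\le(1+C\varepsilon^2)|u|$. At such a point,
$$|\log(q\pi^h/q^{\rm lin})|=\tfrac12\big||u|^2-|v|^2\big|\le CL^2\varepsilon.$$
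This proves the first claim.

If $q^{\rm lin}$ or $\mathsf A_hq$ has height at least $e^{-L}$, the last estimate applies at both $t_0$ and $t_1$, and it bounds the logarithm of the factor in (4). Otherwise $d_L(\mathsf A_hq,q^{\rm lin})=0$. ∎

**Lemma 4 (Localization).** *In the unscented version, for every Gaussian $q$ of height $b$, the height of $\mathsf A_hq$ satisfies*
$$b^+\le Cb\exp\Big(-c\min\big\{\tau\big(\|\Sigma^+\|+\operatorname{dist}(m^+,\Theta)^2\big),\sqrt\tau\big\}\Big).$$

*Proof.* Since $b^+\le b$, we may assume $\tau^{-1/4}\le M^{-2}$. By the separation of the solutions, one of $t_0,t_1$ is at distance at least $|t_1-t_0|/2$ from $\Theta$. By (4), $e^{-1/2}b^+\le b\,e^{-h\Phi(t_i)}$ for $i=0,1$. Now use (A.1). ∎

## Appendix B. Proof of Theorem 1

### B.1 A Lyapunov Function for Gaussian Targets

For nonnegative integrable $f$ and $\nu$, put
$$\mu=\log\frac{\int f}{\int\nu},\qquad a=-\log\frac{\int f^\lambda\nu^h}{(\int f)^\lambda(\int\nu)^h},\qquad\mathcal V(f,\nu)=\max\{|\mu|,2a/h\},$$
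with $\mathcal V(0,\nu)=\infty$. By Hölder's inequality $a\ge0$, with equality exactly when $f\propto\nu$.

**Lemma 5.** *Let $\pi_*$ be a Gaussian and $\nu=\pi_*^\lambda$. Given a nonempty mixture $\hat\rho=\sum\hat q_k$, multiply each component by $\pi_*^h$ and then apply (2), obtaining $\hat\rho'=\sum\hat q_k'$. Then either $\hat\rho=\hat\rho'=\nu$, or $\mathcal V(\hat\rho',\nu)<\mathcal V(\hat\rho,\nu)<\infty$.*

*Proof.* Put $r=\hat\rho/\nu$. Since $\pi_*^h(\hat\rho\pi_*^h)^{-h}=r^{-h}$, the update is
$$\hat q_k'=\mathsf Mf_k,\qquad f_k=\hat q_kr^{-h},\qquad f:=\sum_kf_k=\hat\rho^\lambda\nu^h.$$
Taking masses gives $\mu'=\lambda\mu-a$, so $|\mu'|\le(1-h/2)\mathcal V(\hat\rho,\nu)$. It remains to show that $a'\le a$, with equality only if $a=0$.

The update is homogeneous of degree $\lambda$, and $a$ is scale invariant. We may therefore scale $\hat\rho$ so that $\int\hat\rho'=\int\hat\rho$. As in [10], use $t^\lambda\ge1+\lambda\log t$ and then Jensen's inequality:
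$$\int(\hat\rho')^\lambda\nu^h-\int\hat\rho^\lambda\nu^h\ge\lambda\int f\log\frac{\hat\rho'}{\hat\rho}\ge\lambda\sum_k\int f_k\log\frac{\hat q_k'}{\hat q_k}=\lambda\sum_k\int\hat q_k'\log\frac{\hat q_k'}{\hat q_k}.$$
The equality holds because $\log(\hat q_k'/\hat q_k)$ is quadratic. The last sum is a relative entropy between measures of equal mass. So $a'\le a$, and equality forces $\hat q_k'=\hat q_k$ for every $k$.

In that case $\int Q\hat q_k(r^{-h}-1)=0$ for every quadratic polynomial $Q$. The function $\nabla\cdot(\nu\nabla(\hat q_k/\nu))$ has the form $Q\hat q_k$ and has integral zero. Summing over $k$,
$$0=\int r^{-h}\,\nabla\cdot(\nu\nabla r)=h\int f\,|\nabla\log r|^2.$$
The integration by parts is valid because $f$ has Gaussian decay and $\nabla\log r$ grows at most linearly. Thus $r$ is constant and $a=0$. ∎

### B.2 Bounds for Arbitrary Components

In the rest of this appendix, $\gamma$ is small, constants may depend on $K$ and $h$, and lengths are measured in units of $\gamma$. Thus $c\le Z\le C$. Put $R(q)=\|\Sigma\|+\operatorname{dist}(m,\Theta)^2$. Call a component *active* if its height is at least $1/\log(1/\gamma)$.

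We first extend Lemma 3. Suppose $c/\log(1/\gamma)\le\hat b\le C$ and $R(\hat q)\le\log^C(1/\gamma)$. Then in both versions, with $L=\gamma^{-1/4}$,

$$d_L(\mathsf A_h\hat q,\hat q\pi^h)\to0\qquad\text{uniformly as }\gamma\to0.\tag{B.1}$$

Indeed, Lemma 3 applies with $\varepsilon\le\gamma R(\hat q)$. For the exact version we must also compare the masses of $q^{\rm lin}$ and $\hat q\pi^h$. We have $\int\hat q\pi^h\ge e^{-C(1+R(\hat q))}\int\hat q$. The set where both functions are below $e^{1-L}$ contributes at most $Ce^{-L/2}\int\hat q^{1/2}$ to either mass, which is negligible in comparison. By (D2), the ratio of the masses tends to $1$.

**Lemma 6.** *Each step satisfies $b^+\le Cb^\lambda$, so all heights are bounded. For $n\ge2$, each component $q$ of $\rho_n$ has $\int q\le Cb^c$, and each active one has $R(q)\le C\log(C/b)$.*

*Proof. Unscented version.* The first claim follows from Lemma 1(a). Lemma 4 gives $\min\{R(q),1/\gamma\}\le C\log(C/b)$, which proves the last claim. Since $\|\Sigma\|\le C\gamma^{-2}$, it also gives $\|\Sigma\|\le C\log^2(C/b)$, and hence the weight bound.

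*Exact version.* Consider a step $q\mapsto\hat q\mapsto q^+$. Let $s_i^2$ and $(s_i^+)^2$ be the ordered eigenvalues of $\hat\Sigma$ and $\Sigma^+$. Gaussian integration by parts gives $BS^{-1}=\mathbb E\,Dg$. So (3) and the Lipschitz bound give $(\Sigma^+)^{-1}\preceq\hat\Sigma^{-1}+CI$, whence $s_i\wedge1\le C(s_i^+\wedge1)$.

By (A.1), $\pi^h$ is at most a sum of Gaussians of bounded height and width centered at the solutions, plus $Ce^{-c/\gamma^2}$ times a Gaussian of height $1$ and width $C/\gamma$. Therefore
$$\int q^+\le C\hat b\,\omega\prod_i(s_i\wedge1),\qquad\omega=\exp\Big(-\frac{c\operatorname{dist}(\hat m,\Theta)^2}{1+\|\hat\Sigma\|}\Big)+\gamma.$$
Dividing by $\prod_i(s_i^+\wedge1)$, we obtain

$$\int q^+\le C\hat b,\qquad b^+\prod_i(s_i^+\vee1)\le C\hat b\,\omega.\tag{B.2}$$

With Lemma 1(a), this gives $b^+\le Cb^\lambda$. It also gives $\|\Sigma\|\le Cb^{-2}$ for each component of $\rho_n$ with $n\ge1$.

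Let $q$ be such a component. Since $cq\le q\rho^{-h}\le q^\lambda$, we have $\|\hat\Sigma\|\le Cb^{-h}\|\Sigma\|\le Cb^{-3}$. Hence
$$\int q^+\le C\min\{b^\lambda,\,b^+b^{-3d/2}\}\le C(b^+)^c.$$
If $q^+$ is active, then $b\ge c(b^+)^{1/\lambda}$ and (B.2) give $R(\hat q)\le\log^C(1/\gamma)$, so (B.1) applies. On the unit ellipsoid of $q^+$ we then have $b^+\le C\pi^h$. By (A.1) and connectedness, this ellipsoid lies within $C\sqrt{\log(C/b^+)}$ of a single solution. This bounds $R(q^+)$. ∎

### B.3 Compactness

Fix $j$. For a state $\rho$, let $\hat\rho_{\rm act}$ be the sum of the $\hat q_k$ in (2) over the active components $q_k$ of $\rho$. Define
$$\mathcal V_j(\rho)=\mathcal V(\hat\rho_{\rm act}\mathbf 1_{U_j},\,\pi^\lambda\mathbf 1_{U_j}).$$

**Lemma 7.** *Take any sequence of problems with $\gamma\to0$, and for each a state $\rho=\rho_n$ with $n\ge2$. Along a subsequence, $P$ is constant, each $e^{-\Phi_j}$ converges to a Gaussian $\pi_j$, and the following hold.*

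*(i) Each component either has weight tending to zero, or converges to a nondegenerate Gaussian in the coordinate $x$ of one solution. Let $\rho^j$ be the possibly empty limiting mixture at $\theta_j$, and $\hat\rho^j$ its image under (2).*

*(ii) $\mathcal V_j(\rho)\to\mathcal V(\hat\rho^j,\pi_j^\lambda)$.*

*(iii) The next state satisfies (i), with limiting mixtures $\hat\rho^j\pi_j^h$.*

*Proof.* Pass to a subsequence along which the heights converge. If $b_k\to0$, Lemma 6 shows that the weights of $q_k$ and $q_k^+$ tend to zero. Whenever this component is active,
$$\int\hat q_k\le\int q_k^\lambda\le Cb_k^\lambda\log^{d/2}(C/b_k)\to0.$$

Otherwise $R(q_k)$ is bounded, and we may assume that the parameters converge in the coordinate of some $\theta_j$. If the limiting covariance is singular, then $\int q_k^\lambda\to0$. The weights of $q_k$, $\hat q_k$ and $q_k^+$ then all tend to zero. This proves (i).

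For the remaining components, $\rho\to\rho^j$ locally in measure, and $q_k\rho^{-h}\le q_k^\lambda$ is dominated by a fixed Gaussian. Thus the moments in (2) converge. It follows that $\hat\rho_{\rm act}\mathbf 1_{U_j}\to\hat\rho^j$ in $L^1$. Also $\pi^\lambda\mathbf 1_{U_j}\to\pi_j^\lambda$ in $L^1$, by (A.1). This gives (ii), and (B.1) gives (iii). ∎

### B.4 Completion of the Proof

Part (a) follows from Lemma 7(i) by contradiction.

For (b), we claim that there are $V_*\ge v_*>0$ and $\varepsilon_*>0$ such that, for all small $\gamma$, all $j$ and all $n\ge2$:

1. if $\int_{U_j}\rho_n\ge\delta Z$, then $\mathcal V_j(\rho_n)\le V_*$;
2. if $\mathcal V_j(\rho_n)\le v_*$, then $\int_{U_j}|\rho_{n+1}-\pi|\le\delta Z$;
3. if $\mathcal V_j(\rho_n)\le V_*$, then $\mathcal V_j(\rho_{n+1})\le\max\{v_*,\mathcal V_j(\rho_n)-\varepsilon_*\}$.

Choose the constants in this order. The failure of any assertion produces a sequence with $\gamma\to0$, to which Lemma 7 applies.

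If 1 fails, $\rho^j$ is nonempty while $\mathcal V_j\to\infty$, contradicting (ii). If 2 fails, $\mathcal V_j\to0$. Then $\hat\rho^j=\pi_j^\lambda$, and by (iii) the next state converges to $\pi_j$ on $U_j$, a contradiction.

If 3 fails, apply Lemma 7 to both consecutive states. The limiting values $\mathcal V\le V_*$ and $\mathcal V'$ satisfy $\mathcal V'\ge\max\{v_*,\mathcal V\}$. This contradicts Lemma 5.

The three assertions give (b) with $N=\lceil V_*/\varepsilon_*\rceil+1$. ∎

## Appendix C. Proof of Theorem 2

We return to the original units and use the unscented version. Put $L_\sigma=\sigma^{-1/100}$ and $L_\gamma=\gamma^{-1/100}$. The warm-up schedule satisfies
$$\sigma^{-1}\le\tau_0\le\sigma^{-2},\qquad\tau_i=\tau_{i-1}^{3/2},\qquad\bar h:=\sum_{i=1}^Jh_i\in[\gamma^{1/2},2\gamma^{1/2}].$$

### C.1 The Warm-Up

**Lemma 8.** *Let $\gamma<\sigma\le\sigma_0$ and $\log K\le L_\sigma$. Let the initial heights be at most $1$ and the initial covariances at most $\sigma^2I$.*

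*(a) Heights stay below $e$ during the warm-up. Suppose a component has height at least $e^{-L}$ at some stage, with $0\le L\le L_\gamma$. Then its height was at least $e^{-L-1}$ at all earlier stages. Up to that stage, the $i$-th exploration changed its covariance by a factor $1+O(h_iL_\gamma)$, and its mean by $O(h_iL_\gamma)$ standard deviations.*

*(b) For every $k$, $d_{L_\sigma}(q_{k,0},\,q_k^{\rm init}\pi^{\bar h})\le\sigma^{1/8}$.*

*Proof.* Apply Lemma 2 inductively with threshold $2L_\gamma$. The exploration errors sum to at most $C\gamma^{1/2}L_\gamma^2\le1$, and exploitation does not increase heights. This gives (a).

Consider a component with $\hat b\ge e^{-L_\sigma}$ in step $i$. We have $\|\hat\Sigma\|\le CL_\sigma/\tau_{i-1}$. For $i=1$ this follows from $\sigma^2\le1/\tau_0$, and for $i>1$ from (a) and Lemma 4. Lemma 3 then bounds its exploitation error in $d_{L_\sigma}$ by $CL_\sigma^3\tau_{i-1}^{-1/4}$. For all other components that error is zero.

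By (D1) the errors add. Their sum is at most $CL_\sigma^3\sigma^{1/4}+C\gamma^{1/2}L_\gamma^2\le\sigma^{1/8}$. ∎

### C.2 Components at One Solution Have a Common Shape

Assume the hypotheses of Theorem 2 and write $L=L_\gamma$. Then $J\ge2$ and $\Lambda+\log K\le L^{1/2}$.

Consider a component of $\rho_0$ of height at least $e^{-L}$. Let $\hat q$ be its state just before the last exploitation of the warm-up. Since $\tau_{J-1}=1/\gamma$, Lemmas 4 and 8(a) give an index $j$ with
$$\|\hat\Sigma\|+|\hat m-\theta_j|^2\le CL\gamma.$$
We say that the component is *attached* to $j$.

Its covariance has always been at most $2\sigma^2I$. Each exploitation satisfies $b^+\le\hat q(m^+)$, so it moved the mean by at most $C\sqrt L$. All earlier means therefore have norm at most $CJ\sqrt L\le L$.

Since the columns of $S$ are orthogonal, (H1) gives $\|BS^{-1}\|\le CL$ at each earlier step. So step $i$ added at most $C\tau_iL^2$ to the precision, and $\|\hat\Sigma^{-1}\|\le CL^2/\gamma$.

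Put $c_k=\hat q(\theta_j)$. Then $\hat q/c_k$ has height at most $e^{CL^3}$, and its logarithm is $O(L^{5/2}\gamma^{1/4})$ on the ball $|\theta-\theta_j|\le\gamma^{3/4}$. Apply Lemma 3 to it, with threshold $L^4$ and $\varepsilon\le CL\gamma^{1/4}$. Together with (A.1), this gives
$$\log q_{k,0}=\log c_k-\gamma^{1/2}\Phi_j+O(L^9\gamma^{1/4})$$
on that ball. The error is a quadratic polynomial, so its bound on the ball extends to all $x$:

$$|\log q_k-\log c_k+\beta\Phi_j|\le\eta\,(1+\beta|x|^2),\tag{C.1}$$

with $\beta=\beta_0=\gamma^{1/2}$ and $\eta=\eta_0=\gamma^{1/8}$.

Let $\kappa_j$ be the sum of the $c_k$ attached to $j$. Lemma 8(b) and (D2) give $|\log\rho_0(\theta_j)|\le\Lambda$. Components not attached to $j$ contribute at most $Ke^{-L}$ to $\rho_0(\theta_j)$. Hence every solution has an attached component, and $|\log\kappa_j|\le C\Lambda$.

### C.3 Steps of Size $h$

Keep the attachments fixed. We claim that (C.1) propagates with

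$$c_k'=c_k\kappa_j^{-h},\qquad\kappa_j'=\kappa_j^\lambda,\qquad\beta'=\lambda\beta+h,\qquad\eta'=C\eta/\lambda.\tag{C.2}$$

Choose the exponent $c$ so that $\lambda^n\ge\gamma^c$ implies $\lambda^n\ge L^{-1/4}$ and $(C/\lambda)^{n+1}\gamma^{1/8}\le\gamma^{1/16}$. By Lemma 1(a), unattached components have heights at most $e^{d-\lambda^nL}\le e^{d-L^{3/4}}$ throughout this range.

Let $\rho^{(j)}$ be the sum of the components attached to $j$. It satisfies (C.1) with $\kappa_j$ in place of $c_k$. On the ball $\beta|x|^2\le L^{1/2}$ we have $\rho^{(j)}\ge e^{-CL^{1/2}}$, and therefore $1\le\rho/\rho^{(j)}\le1+\gamma$.

Compare $f=q_k\rho^{-h}$ with $G=c_k'e^{-\lambda\beta\Phi_j}$. On that ball,
$$|\log(f/G)|\le2\eta(1+\beta|x|^2)+\gamma.$$
The same upper bound on $\log(f/G)$ holds everywhere, because $\rho\ge\rho^{(j)}$. The quantities $1+|\xi_G|^2$ and $1+\lambda\beta|x|^2$ are comparable, and the latter exceeds $L^{1/4}$ off the ball. Hence
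$$\int(1+|\xi_G|^2)|f-G|\le(C\eta/\lambda)\int G.$$
Lemma 1(b) gives $|\log(\hat q_k/G)|\le(C\eta/\lambda)(1+\lambda\beta|x|^2)$ and $\|\hat\Sigma_k\|\le C\gamma^{3/2}/\lambda$.

Now apply Lemma 3 to $\hat q_k/c_k'$, with a large constant threshold. With (A.1), it shows that the quadratic $\log(q_k^+/\hat q_k)+h\Phi_j$ is $O(\gamma^{1/2}/\lambda)$ on $|x|\le1$. Since $\beta'\ge1/2$, this proves (C.2).

After $n\ge1$ steps we have $|\log\kappa_j|\le C\Lambda\lambda^n$, $0\le1-\beta\le\lambda^n$ and $\eta\le\gamma^{1/16}\le\lambda^n$. Unattached components have covariance at most $2I$, so their total weight is at most $\gamma Z$. If $\Lambda\lambda^n\le1$, then (C.1) and (A.2) give
$$\|\rho_n-\pi\|_1\le C\Lambda\lambda^nZ.$$
Otherwise the stated bound on TV is trivial. This proves the first assertion.

For small $\gamma$, (C.1) also gives $\int_{U_j}\rho_2\ge e^{-C\Lambda}Z$ for every $j$. Apply Theorem 1 with tolerance $\min\{\delta/(P+1),e^{-C\Lambda}\}$. It gives ${\rm TV}\le\delta$ for all $n\ge N+2$. The first assertion covers the earlier steps once $\gamma^c\le\lambda^{N+2}$. ∎

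## Appendix D. Proof of Theorem 3

The hypothesis forces $\sigma\le2^{-1/c}$, so $\sigma$ is as small as we need. Comparing the Riemann sum with its integral gives
$$\psi_k\le1,\qquad\sum_k\psi_k\le2,\qquad\Big|\sum_k\psi_k-1\Big|\le C\sigma\ \text{ on }|\theta|\le\frac1{2\sigma}.$$
If $\gamma<\sigma^3$, Theorem 2 applies with $\Lambda\le C$. Assume from now on that $\gamma\ge\sigma^3$.

Define the exact iterates $\rho_0^*=e^{-|\theta|^2/2}\pi^{\bar h}$ and $\rho_{i+1}^*=(\rho_i^*)^\lambda\pi^h$, with $\bar h=0$ if there is no warm-up. They satisfy $\rho_i^*\le e^{-|\theta|^2/2-\bar h\Phi}$. For a large constant $C_0$, put
$$L_i=(16/\lambda)^{n-i}C_0\log(1/\sigma),\qquad\eta_i=L_0^{4i}\sigma^{1/8}.$$
The hypothesis gives $n^2\le c\log_2(1/\sigma)$. For small $c$ it therefore gives $L_0\le L_\sigma$ and $\eta_n\le\sigma^{1/16}\le\lambda^n$. We claim that

$$d_{L_i}(q_{k,i},\,\psi_k\rho_i^*)\le\eta_i\qquad\text{for all }k\text{ and }0\le i\le n.\tag{D.1}$$

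For $i=0$ this is trivial or follows from Lemma 8(b). Assume it for some $i<n$. Drop the index $i$, and put $L'=\lambda L/16=L_{i+1}$.

**The exploration step.** Let $f=q_k\rho^{-h}$, and let $G$ be the Gaussian $q_k^\lambda\psi_k^h$. By (D1),
$$d_{L'}(G,\,\psi_k(\rho^*)^\lambda)\le\eta.$$

Let $E=\{q_k\ge e^{-L/2}\}$. On $E$, (D2) gives $q_k=e^{O(\eta)}\psi_k\rho^*$, so both $\psi_k$ and $\rho^*$ are at least $e^{-1-L/2}$ there. In particular $|\theta|^2\le L+2$ on $E$. Summing (D2) over all components gives
$$|\rho/\rho^*-1|\le C(\eta+\sigma+Ke^{-L/2})\le C\eta\qquad\text{on }E.$$
Thus $f=e^{O(\eta)}G$ on $E$. Off $E$, both $f$ and $G$ are at most $q_k^\lambda\le e^{-8L'}$.

If $G$ has height less than $e^{-2L'}$, then $\sup f\le2e^{-2L'}$. Lemma 1(a) gives $\hat b_k<e^{-L'}$, and $d_{L'}(\hat q_k,G)=0$.

Otherwise $b_k\ge e^{-L/8}$, so $E$ contains the ellipsoid $|\xi|^2\le3L/4$ of $q_k$. Since $E$ lies in the ball $|\theta-z_k|^2\le(L+2)\sigma^2$, we get $\Sigma_k\preceq2\sigma^2I$. The precision of $G$ is then between $\lambda\Sigma_k^{-1}$ and $2\Sigma_k^{-1}$.

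The center of $G$ lies in $E$, so $|\xi_G|^2\le C(L+|\xi|^2)$. Using $q_k^\lambda\le e^{-4L'}q_k^{\lambda/2}$ off $E$, and $1/\lambda\le L\le1/\sigma$, we find
$$\int_{E^c}(1+|\xi_G|^2)(f+G)\le CL^{1+d/2}e^{-2L'}\int G\le\sigma\int G.$$
Lemma 1(b) and (D3) now give
$$d_{L'}(\hat q_k,G)\le CL\eta,\qquad\|\hat\Sigma_k\|\le2L\|\Sigma_k\|.$$

**The exploitation step.** If $\hat b_k<e^{-L'}$, there is no error in $d_{L'}$. Otherwise we are in the second case above, and we claim that $\|\Sigma_k\|/\gamma\le C\sigma^{1/2}$.

For $\gamma\ge\sigma$ this follows from $\Sigma_k\preceq2\sigma^2I$. For $\gamma<\sigma$, we have $\Phi\le L\gamma^{-1/2}$ on $E$. By (A.1), the connected set $E$ lies within $C\sqrt L\gamma^{3/4}$ of one solution. Hence $\|\Sigma_k\|\le C\gamma^{3/2}$, which proves the claim.

Lemma 3 bounds the exploitation error by $CL^3\sigma^{1/2}$. By (D1), the total error after the step is at most $L^4\eta$. This proves (D.1).

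**Conclusion.** Where $q_{k,n}$ and $\psi_k\rho_n^*$ are both below $e^{1-L_n}$, bound each by $e^{(1-L_n)/2}$ times its square root. These square roots have bounded integrals, since $\Sigma_{k,n}\preceq2I$. Elsewhere use (D2).

Integrating over the ball of radius $\gamma$ about $\theta^\dagger$ gives $\int\rho_n^*\ge c\gamma^d\ge c\sigma^{3d}$. For $C_0$ large, it follows that
$$\|\rho_n-\rho_n^*\|_1\le C\sigma^{1/16}\int\rho_n^*+CKe^{-L_n/2}+Ce^{-c/\sigma^2}\le C\lambda^n\int\rho_n^*.$$
Finally, $\rho_n^*=\pi\exp(\lambda^n(\Phi-\bar h\Phi_R))$, so
$$|\rho_n^*-\pi|\le\lambda^n\Phi_R\,\pi^{1/2}\le C\lambda^n\pi^{1/4}.$$
By (A.2), this proves the main bound.

For $\gamma\ge\sigma$, only this last estimate used (H2). In that case $0\le\rho_n^*-\pi\le\lambda^n\Phi\rho_n^*$. Under the normalization of $\rho_n^*$, Jensen's inequality gives
$$e^{\mathbb E\Phi/2}\le\mathbb Ee^{\Phi/2}\le C\Big/\!\int\rho_n^*\le C\gamma^{-d}.$$
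Hence ${\rm TV}(\rho_n^*,\rho_{\rm post})\le C\lambda^n\log(e/\gamma)$ under (H1) alone. ∎

## Appendix E. Proof of Proposition 1

Let $\rho$ be a normalized stationary mixture, and let $\mathbb E_k$ denote expectation under its $k$-th component. After Gaussian integration by parts, stationarity of the covariance equation in [1, Section 5.2] reads
$$-\mathbb E_k\nabla^2\log\rho=I+\gamma^{-2}(\mathbb E_kDg)^T(\mathbb E_kDg).$$
Take traces, sum with the weights, and use Jensen's inequality. The Fisher information $\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$ then satisfies

$$\mathcal I(\rho)\le d+\gamma^{-2}\,\mathbb E_\rho\|Dg\|_F^2.\tag{E.1}$$

The right side is continuous in total variation. The left side is lower semicontinuous, since it is the supremum of $\mathbb E_\rho[2\nabla\cdot\phi-|\phi|^2]$ over smooth compactly supported vector fields $\phi$. So (E.1) holds for every total variation limit of stationary mixtures, whatever their sizes.

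On the other hand,
$$\mathcal I(\rho_{\rm post})=\mathbb E_{\rho_{\rm post}}\Delta\Phi_R=d+\gamma^{-2}\,\mathbb E_{\rho_{\rm post}}\big[\|Dg\|_F^2+g\cdot\Delta g\big],$$
which violates (E.1). In the example, $gg''>0$ for $\theta\ne0$. ∎
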